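# The price of a fixed number of probes in randomized likelihood methods for Gaussian covariance models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The log-determinant in a zero-mean Gaussian likelihood can be replaced by an average of $w'(\log\Sigma)w$ over $n_R$ simulated vectors, or probes, which stay fixed during the optimization. For a noisy Ornstein–Uhlenbeck process on a regular grid, Girard showed that a closely related criterion multiplies the asymptotic variance by $1+1/n_R$. We prove that this factor is an upper bound in much greater generality, even for $n_R=1$ and whatever the condition number of $\Sigma$. First, whenever the exact likelihood is locally asymptotically normal, uniformly on bounded sets, the randomized likelihood has a local maximizer that obeys the bound. Second, we consider sums of fields with unknown magnitudes in a compact box, whose shape parameters index Lipschitz families of equivalent laws. For the magnitudes, every root and every global maximizer obeys the bound, at arbitrary sites, provided the smallest eigenvalue of the Fisher information diverges. This condition is necessary for uniform consistency. The result covers densely sampled additive Matérn models with known smoothness and components of dimension at most three. Third, no method that sees the covariance only through the data and $n_R$ probes has a smaller worst-case factor. We also give two ways of removing the loss, one of them with a single probe in Girard's model.

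*Key words and phrases:* additive model, Gaussian process, infill asymptotics, local asymptotic normality, log-determinant, measurement error, randomized trace.

## 1. Introduction

Let $y\in\mathbb R^n$ be a zero-mean Gaussian vector whose covariance matrix is known up to finitely many parameters. The main example consists of $n$ observations of
$$Y(s)=Z(s)+e(s),\tag{1.1}$$
where $Z$ is a Gaussian field and $e$ is white measurement error. Up to a constant, $-2$ times the log likelihood is
$$l(\Sigma)=y'\Sigma^{-1}y+\operatorname{tr}\log\Sigma .$$
For large $n$ the second term is the expensive one. The trace estimator of Girard (1989) and Hutchinson (1990) leads to the criterion
$$l^R(\Sigma)=y'\Sigma^{-1}y+\frac1{n_R}\sum_{r=1}^{n_R}w_r'(\log\Sigma)\,w_r .\tag{1.2}$$
The probes $w_r$ are i.i.d., independent of $y$, and the same for all parameter values. We allow *Gaussian probes*, $w\sim N(0,I)$, and *sign probes*, $w=U\varepsilon$, where $U$ is a nonrandom orthogonal matrix and $\varepsilon$ has independent symmetric $\pm1$ entries. The number $n_R\ge1$ is fixed throughout. Since
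$$\log\Sigma=\int_0^\infty\{(1+s)^{-1}I-(\Sigma+sI)^{-1}\}\,ds,\tag{1.3}$$
the criterion needs only linear solves. In (1.1) these amount to conditional means computed with an enlarged noise variance. This log-determinant estimator is in common use (Barry and Pace (1999), Ubaru, Chen and Saad (2017)). Our subject is its statistical cost.

Girard (2006) studied the case $\Sigma=I+bK(\theta)$, where $K(\theta)$ is the exponential correlation matrix at the sites $i/n$. Here $\log\Sigma=\int_0^bK(I+sK)^{-1}ds$. His criterion randomizes the integral from some $b_1>0$ to $b$ and keeps an exact log-determinant at $b_1$ for each $\theta$. He proved that the variance of the estimate of $b\theta$ is multiplied by $1+1/n_R$. He left three questions open: the choice $b_1=0$, which is (1.2); the effect of discretizing the integral; and the additive model $Z_1(s_1)+Z_2(s_2)+e$.

For general models, the closest results concern estimating equations. Anitescu, Chen and Wang (2012) replace $\operatorname{tr}(\Sigma^{-1}\partial\Sigma)$ in the score by an average of $w_r'\Sigma^{-1}\partial\Sigma\,w_r$. Stein, Chen and Anitescu (2013) bound the resulting inflation of the score covariance by $1+(\kappa+1)^2/(4\kappa n_R)$, where $\kappa$ is the condition number. Under infill sampling $\kappa$ diverges. They also note that a symmetrized score, built from a factorization of $\Sigma$, has inflation at most $1+1/n_R$. That factor is familiar from simulated moments as well (McFadden (1989)). These randomized scores are not in general gradients of (1.2), and a bound on their covariance does not give the law of its minimizer.

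We prove the following.

- The criterion (1.2) inherits uniform local asymptotic normality from the exact likelihood, with inflation at most $1+1/n_R$. No differentiability, stationarity or conditioning is assumed (Theorem 3.1).
- For the sums of fields defined in Section 2.2, the bound holds for every root in the search box, at arbitrary sites, as soon as the information diverges (Theorem 3.2). This settles the choice $b_1=0$ and the additive model. It also removes the consistency hypothesis from Girard's limit theorems.
- In the same models, if the eigenvalues of $\Sigma$ and $\Sigma^{-1}$ are polynomially bounded, $O(\log^2n)$ quadrature nodes suffice. Drawing one probe per node then removes the loss (Theorem 3.3). In Girard's model a single sign probe removes it (Corollary 3.2).
- The factor $1+1/n_R$ is minimax among matrix-free methods with $n_R$ probes (Theorem 3.4).

The proofs rest on a known fact of matrix analysis: the derivative of the logarithm is an average of unitary conjugations (Hiai and Kosaki (1999), Bhatia (2003)). We use it to dominate the probe noise by the noise already present in the exact likelihood.

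Section 2 gives the background. The results are stated in Section 3, proved in Section 4 and discussed in Section 5.

## 2. Asymptotic background for the exact likelihood

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The true covariance is $\Sigma_0$, and $z=\Sigma_0^{-1/2}y$. For a bounded sequence $V_n$, the notation $X_n\approx N(0,V_n)$ means that $X_n$ converges in law to $N(0,V)$ along every subsequence on which $V_n\to V$.

### 2.1. Case of a general family

Let $h\mapsto\Sigma_n(h)>0$ be continuous on sets $\mathcal H_n\subset\mathbb R^p$ that eventually contain any given ball, with $\Sigma_n(0)=\Sigma_0$. Thus $h$ is the parameter error in standard units. Write $l(h)$ for $l(\Sigma_n(h))$, and similarly $l^R(h)$. Our only local assumption is the following.

**(LAN)** There are functions $\Delta_n$ of $y$, converging in law to $N(0,I_p)$, such that for every $R$
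$$\sup_{|h|\le R}\big|\,l(h)-l(0)+2h'\Delta_n-|h|^2\big|=o_p(1).$$

Under (LAN), efficient estimators of $h$ equal $\Delta_n+o_p(1)$. Local asymptotic normality under infill sampling has recently been obtained for Matérn-type fields with unknown smoothness, by Simas and Wallin (2026) on grids and by Castruccio (2026), who also treats measurement error and irregular sites. Both papers concern the exact likelihood, and our proofs do not use them.

For global minimizers we add a second assumption on the exact model.

**(G)** The set $\mathcal H_n$ is convex, $\Sigma_n$ is $C^1$, and the Fisher information for $h$ is bounded uniformly in $h$ and $n$. Moreover, for some $\alpha>1$,
$$\lim_{R\to\infty}\limsup_nP\{l(h)-l(0)<|h|^\alpha\text{ for some }h\in\mathcal H_n\text{ with }|h|\ge R\}=0 .$$

### 2.2. Case of unknown magnitudes and shapes

Under infill sampling some parameters cannot be estimated consistently, and (LAN) fails for the full parameter. We therefore also consider
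$$\Sigma(c,\theta)=K_0+\sum_{j=1}^pc_jK_j(\theta)>0,\qquad c\in\mathcal C,\ \theta\in\Theta.\tag{2.1}$$
Here $K_0\ge0$ is known, $\mathcal C$ is a compact box in $(0,\infty)^p$, and $\Theta\subset\mathbb R^q$ is compact. The true value is $(c^0,\theta^0)$. We allow $c^0$ to vary with $n$ within a compact subset of the interior of $\mathcal C$. An unknown noise variance corresponds to a term with $K_j=I$.

**(HS)** $K_j(\theta)=V_j\{I+T_j(\theta)\}V_j'$, where $V_j$ is any bounded linear map, depending on $n$, from a fixed separable Hilbert space to $\mathbb R^n$. The operators $T_j(\theta)$ do not depend on $n$. They are self-adjoint, Hilbert–Schmidt, and Lipschitz in $\theta$ for the Hilbert–Schmidt norm. Also $T_j(\theta^0)=0$ and $I+T_j(\theta)\ge aI$ for some $a>0$.

This is a Lipschitz form of the Feldman–Hájek condition that changing $\theta$ gives an equivalent law for each field (Ibragimov and Rozanov (1978)). The sites enter only through the $V_j$ and are unrestricted. If $\theta$ is known, (HS) holds for all matrices $K_j\ge0$.

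The Fisher information $\mathcal I_n$ for $c$ is given by
$$v'\mathcal I_nv=\tfrac12\|M(v)\|_F^2,\qquad M(v)=\Sigma_0^{-1/2}\Big(\sum_jv_jK_j(\theta^0)\Big)\Sigma_0^{-1/2}.$$

For comparison we recall the known result, in which $c=b\theta$.

**Theorem 2.1** (Chen, Simpson and Ying (2000); Girard (2006)). *Let $Z$ have covariance $be^{-\theta|s-t|}$, let the noise variance be 1, and let the sites be $i/n$, $0\le i\le n$. For a consistent root of the likelihood equation, $n^{1/4}(\hat c-c^0)\to N(0,4\sqrt2\,(c^0)^{3/2})$ in law. For a consistent root of the randomized equation with Gaussian probes, the variance is multiplied by $1+1/n_R$.*

Extensions of the first assertion to Matérn fields are due to Tang, Zhang and Banerjee (2021) and Castruccio (2026).

## 3. Results

For symmetric $X$ put
$$Q(X)=z'Xz-\operatorname{tr}X,\qquad W(X)=\frac1{n_R}\sum_rw_r'Xw_r-\operatorname{tr}X .$$
Then $\operatorname{var}Q(X)=2\|X\|_F^2$. For Gaussian probes $\operatorname{var}W(X)=2\|X\|_F^2/n_R$. For sign probes the same formula holds with $X$ replaced by the off-diagonal part of $U'XU$.

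Let $\Sigma>0$ have eigenvalues $\lambda_i$. Define $\Phi_\Sigma(X)$ by multiplying the $(i,k)$ entry of $X$, in an eigenbasis of $\Sigma$, by $\varphi(\log\lambda_i-\log\lambda_k)$, where
$$\varphi(x)=\frac{x/2}{\sinh(x/2)}\in(0,1].$$
We write $\Phi=\Phi_{\Sigma_0}$. The derivative of the logarithm will be expressed through this map. We start with a comparison between the two sources of noise.

**Lemma 3.1.** *For every bounded set $\mathcal D$ of symmetric matrices and a probe $w$ of either kind,*
$$E\sup_{D\in\mathcal D}|W(\Phi(D))|\le\pi\,E\sup_{D\in\mathcal D}|Q(D)|,\qquad E\sup_{D\in\mathcal D}w'\Phi(D^2)w\le\pi\,E\sup_{D\in\mathcal D}Q(D)^2 .$$

### 3.1. Case of a general family

**Theorem 3.1.** *Assume (LAN).*

*(i) There are centred functions $\Xi_n$ of the probes, with $\Xi_n\approx N(0,\Omega_n/n_R)$ and $\limsup\|\Omega_n\|\le1$, such that for every $R$*
$$\sup_{|h|\le R}\big|\,l^R(h)-l^R(0)+2h'(\Delta_n-\Xi_n)-|h|^2\big|=o_p(1).$$

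*(ii) Let $\hat h$ minimize $l^R$ over a ball whose centre is $O_p(1)$, for instance a pilot estimate, and whose radius tends to infinity slowly enough. Then*
$$\hat h=\Delta_n-\Xi_n+o_p(1)\approx N(0,I_p+\Omega_n/n_R).\tag{3.1}$$

*(iii) If (G) also holds, every minimizer of $l^R$ over $\mathcal H_n$ satisfies (3.1).*

### 3.2. Case of unknown magnitudes and shapes

Call an estimator $(\hat c,\hat\theta)\in\mathcal C\times\Theta$ a *solution* if one of the following holds:

(a) $\hat c$ is a local minimizer of $l^R(\cdot,\hat\theta)$ on $\mathcal C$;

(b) $\mathcal I_n^{-1/2}\nabla_c\,l^R(\hat c,\hat\theta)=o_p(1)$.

Nothing is required of $\hat\theta$. It may be a fixed wrong value or may depend on the data and probes in any measurable way. In particular, a joint global minimizer is a solution. With $e_j$ the coordinate vectors and $u_j=\mathcal I_n^{-1/2}e_j$, set
$$\Delta_{n,j}=\tfrac12Q(M(u_j)),\qquad\Xi_{n,j}=\tfrac12W(\Phi(M(u_j))),\qquad\Omega_n=n_R\operatorname{cov}\Xi_n .$$

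**Theorem 3.2.** *Assume (2.1), (HS) and $\lambda_{\min}(\mathcal I_n)\to\infty$. Then every solution satisfies*
$$\mathcal I_n^{1/2}(\hat c-c^0)=\Delta_n-\Xi_n+o_p(1)\approx N(0,I_p+\Omega_n/n_R),\qquad0\le\Omega_n\le I_p.\tag{3.2}$$
*In case (a) the moments converge too. For Gaussian probes, $\Omega_n=I_p$ if and only if every $K_j(\theta^0)$ commutes with $\Sigma_0$. The exact likelihood gives (3.2) without $\Xi_n$ and $\Omega_n$.*

*Conversely, if $\lambda_{\min}(\mathcal I_n)\not\to\infty$, no estimator of $c$ is uniformly consistent near $c^0$, even when $\theta^0$ is known.*

**Remark 3.1.** Girard's criterion and (1.2) have the same derivative in $b$. So Theorem 3.2 contains his Theorems 3.1 and 3.3, for roots in the search domain, without their consistency hypothesis. It also contains his Theorems 3.2, 3.4 and 3.5, with the search box taken in the coordinates $(b\theta,\theta)$.

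**Corollary 3.1.** *Let $Y(s)=\sum_{j=1}^JZ_j(s^{(j)})+e(s)$, where $s=(s^{(1)},\dots,s^{(J)})$, $s^{(j)}\in\mathbb R^{d_j}$ and $d_j\le3$. Let the $Z_j$ be independent, with Matérn spectral densities $c_j(\theta_j^2+|\omega|^2)^{-\nu_j-d_j/2}$. Here $\nu_j>0$ is known and $\theta_j$ ranges over a compact subset of $(0,\infty)$. The noise variance is positive, and either known or included in $c$. Suppose the sites lie in a fixed bounded set, and that in some nonempty open set every ball contains a number of sites tending to infinity.*

*Then (3.2) holds. For Gaussian probes the factor is exactly $1+1/n_R$ when $J=1$, and also when the model constrains $c_1=\dots=c_J$.*

The last case proves Girard's conjecture for the additive model, with $\theta$ unknown as well.

### 3.3. Removing the factor, and a lower bound

Sign probes are exact on matrices that are diagonal in the basis $U$. This halves the variance of Theorem 2.1 for $n_R=1$, at the cost of one fast cosine transform.

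**Corollary 3.2.** *In the model of Theorem 2.1, use one sign probe, with the columns of $U$ proportional to $(\cos\{\pi k(i+\frac12)/(n+1)\})_{0\le i\le n}$, $0\le k\le n$. Then $\Omega_n=O(n^{-1/2})$, and every solution satisfies*
$$n^{1/4}(\hat c-c^0)\to N(0,4\sqrt2\,(c^0)^{3/2})\quad\text{in law}.$$

Next we discretize (1.3). Suppose the eigenvalues of all the $\Sigma(c,\theta)$ lie in $[n^{-\gamma},n^\gamma]$ for some fixed $\gamma$. This holds in Corollary 3.1. Put $\delta_n=1/\log n$, $s_k=e^{k\delta_n}$, and
$$l^D(\Sigma)=y'\Sigma^{-1}y-\delta_n\sum_{|k|\le(\gamma+2)\log^2n}s_k\,w_k'(\Sigma+s_kI)^{-1}w_k .$$

**Theorem 3.3.** *Under this eigenvalue bound and the assumptions of Theorem 3.2, define solutions with $l^D$ in place of $l^R$. If all the $w_k$ equal one probe, (3.2) holds with $n_R=1$. If they are independent probes, then $\mathcal I_n^{1/2}(\hat c-c^0)=\Delta_n+o_p(1)$, as for exact maximum likelihood.*

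The two versions use the same number of linear solves. Separate simulations at the nodes of a quadrature are also used in the path sampling of Ogata (1990).

For the lower bound, let $y\sim N(0,I+cK)$. Call an estimator *matrix-free with $n_R$ probes* if it sees $y$ and learns about $K$ only through vectors $f(K)x$. Here $f$ is arbitrary, and $x$ is either $y$ or one of $n_R$ further vectors. These may be chosen successively, adaptively and at random.

**Theorem 3.4.** *Let $m_n\to\infty$ and $m_n/n\to0$. Let $c$ range over a nondegenerate compact interval of $(0,\infty)$, and $K$ over the orthogonal projections with rank in $[m_n/2,2m_n]$. Every matrix-free estimator with $n_R$ probes satisfies*
$$\liminf_n\ \sup_{c,K}\ \mathcal I_n(c,K)\,E(\hat c-c)^2\ge1+1/n_R .$$
*Equality is attained by minimizing (1.2), with Gaussian probes, over a compact interval $\mathcal C$ that contains the range of $c$ in its interior.*

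## 4. Proofs

Constants $C$ do not depend on $n$. We use three standard facts.

**(F1)** For a polynomial of degree at most 2 in Gaussian variables, with values in a Banach space, the $L^k$ norms are equivalent with constants depending only on $k$ (de la Peña and Giné (1999), Section 3.2). By the Paley–Zygmund inequality, a sequence of such polynomials that is $O_p(1)$, or $o_p(1)$, is bounded, or tends to zero, in every $L^k$.

**(F2)** If $\|X_n\|_F=O(1)$ and $\|X_n\|\to0$, then $Q(X_n)$ and $W(X_n)$ are asymptotically normal, possibly degenerate. For Gaussian vectors this follows by diagonalization. For signs, apply de Jong (1987, Theorem 5.2) to the off-diagonal part of $U'X_nU$, whose norm is at most $2\|X_n\|$.

**(F3)** Suppose $\|X(t)-X(t')\|_F\le A|t-t'|$ on a subset of $\mathbb R^m$ of diameter $\rho$ containing $t_0$. Then $\sup_t|Q(X(t)-X(t_0))|$ has $L^k$ norm at most $C_{k,m}A\rho$, and the same holds for $W$. Indeed the increments have $L^k$ norms at most $C_kA|t-t'|$ by hypercontractivity, so chaining applies (van der Vaart and Wellner (1996), Theorem 2.2.4).

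### 4.1 Proofs of preliminary results

For symmetric $H$, put $H_\Sigma=\Sigma^{-1/2}H\Sigma^{-1/2}$. Let $P_s=\Sigma^{1/2}(\Sigma+sI)^{-1}$, so that $\int_0^\infty P_s^2\,ds=I$. Differentiating (1.3) and integrating in an eigenbasis gives
$$D\log_\Sigma[H]=\Phi_\Sigma(H_\Sigma),\qquad\Phi_\Sigma(X)=\int_0^\infty P_sXP_s\,ds.\tag{4.1}$$
Hence $\Phi_\Sigma$ preserves the trace, the matrix order and the identity. It is a contraction for both matrix norms. We have $\|\Phi_\Sigma(X)\|_F=\|X\|_F$ exactly when $X$ commutes with $\Sigma$. Since $\varphi$ is even, $\Phi_{\Sigma^{-1}}=\Phi_\Sigma$.

The second derivative satisfies
$$\|D^2\log_\Sigma[H,\tilde H]\|_F\le2\,\|H_\Sigma\|\,\|\tilde H_\Sigma\|_F.\tag{4.2}$$
Indeed, it equals $-(Y+Y')$, where
$$Y=\int_0^\infty P_sH_\Sigma\,\Sigma(\Sigma+sI)^{-1}\tilde H_\Sigma P_s\,ds .$$
For any matrix $X$, the Cauchy–Schwarz inequality gives
$$|\operatorname{tr}XY|\le\|H_\Sigma\|\int_0^\infty\|XP_s\|_F\|\tilde H_\Sigma P_s\|_F\,ds\le\|H_\Sigma\|\,\|X\|_F\,\|\tilde H_\Sigma\|_F .$$

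*Proof of Lemma 3.1.* The function $\varphi$ is the characteristic function of a variable $\tau$ with density $(\pi/2)\cosh^{-2}(\pi t)$. With $C_t=\cos(t\log\Sigma_0)$ and $S_t=\sin(t\log\Sigma_0)$, it follows that
$$\Phi(X)=E_\tau(C_\tau XC_\tau+S_\tau XS_\tau).\tag{4.3}$$
It suffices to treat one probe. Write $q_g(X)=g'Xg-\operatorname{tr}X$, and let $g,\tilde g$ be independent $N(0,I)$ vectors. For fixed $t$, the vector $g^*=C_tg+S_t\tilde g$ is $N(0,I)$, and
$$E\{q_{g^*}(D)\mid g\}=q_g(C_tDC_t),\qquad E(Dg^*\mid g)=DC_tg .$$
The same holds with $C_t$ and $S_t$ exchanged. Jensen's inequality and (4.3) give
$$E\sup|q_g(\Phi(D))|\le2E\sup|Q(D)|,\qquad E\sup g'\Phi(D^2)g\le2E\sup|Dg|^2 .$$
Conditioning on $g$ shows that $E\sup|Dg|^2\le E\sup(\tilde g'Dg)^2$. Also $2\tilde g'Dg=q_{g_+}(D)-q_{g_-}(D)$, where $g_\pm=(g\pm\tilde g)/\sqrt2$ are standard normal. Thus $E\sup|Dg|^2\le E\sup Q(D)^2$. This proves the lemma for Gaussian probes, with constant 2.

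For $w=U\varepsilon$, take $g=U(\varepsilon_i|\xi_i|)_i$ with independent standard normal $\xi_i$. Then $E(g\mid\varepsilon)=\sqrt{2/\pi}\,w$ and $E\{q_g(X)\mid\varepsilon\}=(2/\pi)q_w(X)$. One more use of Jensen's inequality costs the factor $\pi/2$ in each bound. ∎

### 4.2 Proof of Theorem 3.1

Suprema are over $|h|\le R$, with $R\ge1$ fixed.

*Step 1: consequences of (LAN).* Put $B(h)=I-\Sigma_0^{1/2}\Sigma_n(h)^{-1}\Sigma_0^{1/2}$. Then
$$l(h)-l(0)=-Q(B(h))+k(h),\qquad k(h)=-\operatorname{tr}B(h)-\log\det\{I-B(h)\}.$$
Let $B_j=B(e_j)$. By (LAN), $-Q(B_j)+k(e_j)$ converges in law to $N(1,4)$, and by (F1) its moments converge. Hence $k(e_j)\to1$, and the fourth cumulant $48\operatorname{tr}B_j^4$ tends to zero. It follows that $\|B_j\|\to0$ and $Q(B_j)=2\Delta_{n,j}+o_p(1)$.

Let $L(h)=\sum_jh_jB_j$ and $D(h)=B(h)-L(h)$. Since $Q(L(h))$ converges in law to $N(0,4|h|^2)$, (F1) gives
$$\|L(h)\|_F^2\to2|h|^2.$$
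Now (LAN) reads $\sup|Q(D(h))-k(h)+|h|^2|=o_p(1)$. Apply (F1) in the space of continuous functions of $h$. The convergence then holds in $L^2$, and taking means gives $\sup|k(h)-|h|^2|\to0$. Therefore
$$E\sup Q(D(h))^2\to0.\tag{4.4}$$
In particular $\sup\|D(h)\|_F\to0$, and so $\beta_n:=\sup\|B(h)\|\to0$.

*Step 2: bounds on the logarithm.* Write $B=B(h)$, $\Pi_0=\Sigma_0^{-1}$ and $\Pi=\Sigma_n(h)^{-1}$. Put $H=\Pi_0-\Pi=\Pi_0^{1/2}B\Pi_0^{1/2}$ and $G_s=(\Pi_0+sI)^{-1}$. By (1.3) and the resolvent identity,
$$\log\Sigma_n(h)-\log\Sigma_0=\int_0^\infty\{(\Pi+sI)^{-1}-G_s\}\,ds=\Phi(B)+\int_0^\infty G_sH(\Pi+sI)^{-1}HG_s\,ds .$$
Define $\Psi(B)=\int_0^\infty G_sHG_sHG_s\,ds$. The matrix $(\Pi+sI)^{-1}$ lies between $G_s/(1+\beta_n)$ and $G_s/(1-\beta_n)$. Consequently
$$\Phi(B)+\frac{\Psi(B)}{1+\beta_n}\ \le\ \log\Sigma_n(h)-\log\Sigma_0\ \le\ \Phi(B)+\frac{\Psi(B)}{1-\beta_n}.\tag{4.5}$$
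For every symmetric $B$ we have
$$0\le\Psi(B)\le\Phi(B^2),\qquad\operatorname{tr}\Psi(B)=\tfrac12\|B\|_F^2 .$$
The first statement follows from $\Pi_0G_s\le I$ and (4.1). For the second, apply the argument for (4.5) to $tB$, take traces, and compare with the expansion of $-\log\det(I-tB)$ as $t\to0$.

*Step 3: the quadratic term.* Let $\psi(B)=n_R^{-1}\sum_rw_r'\Psi(B)w_r$. This is a nonnegative quadratic form in $B$, so $\psi^{1/2}$ is a seminorm. By Lemma 3.1 and (4.4), $\sup\psi(D(h))=o_p(1)$.

For fixed $h$, $\psi(L(h))$ has mean $\frac12\|L(h)\|_F^2\to|h|^2$. Its variance is at most
$$2\|\Phi(L(h)^2)\|_F^2\le2\|L(h)\|^2\|L(h)\|_F^2\to0 .$$
As $\psi(L(h))$ is a quadratic form in $h\in\mathbb R^p$, the convergence is uniform. Hence $\sup|\psi(B(h))-|h|^2|=o_p(1)$.

*Step 4: conclusion.* Since $\Phi$ preserves the trace, (4.5) and Step 3 give, uniformly,
$$l^R(h)-l^R(0)=-Q(B(h))+W(\Phi(B(h)))+|h|^2+o_p(1).$$
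By (4.4) and Lemma 3.1 we may replace $B(h)$ by $L(h)$. This gives the expansion in (i), with $\Xi_{n,j}=\frac12W(\Phi(B_j))$. With $\Omega_n=n_R\operatorname{cov}\Xi_n$,
$$h'\Omega_nh\le\tfrac12\|\Phi(L(h))\|_F^2\le\tfrac12\|L(h)\|_F^2\to|h|^2 .$$
Normality follows from (F2) and the Cramér–Wold device.

The expansion remains valid on balls whose radii tend to infinity slowly enough. Its leading part is $|h-(\Delta_n-\Xi_n)|^2$ plus a term free of $h$. Since $\Delta_n$ and $\Xi_n$ are independent and $O_p(1)$, (ii) follows.

For (iii), note that
$$l^R(h)-l^R(0)=l(h)-l(0)+W(\log\Sigma_n(h)-\log\Sigma_0).$$
By (4.1) and the bound on the information, $h\mapsto\log\Sigma_n(h)$ is Lipschitz for $\|\cdot\|_F$, uniformly in $n$. Applying (F3) on dyadic shells gives
$$E\sup_{|h|\ge R}\frac{|W(\log\Sigma_n(h)-\log\Sigma_0)|}{|h|^{\alpha}}\le CR^{1-\alpha}.$$
With (G), this shows that every global minimizer is $O_p(1)$. Part (i) then gives (3.1). ∎

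### 4.3 Proof of Theorem 3.2

Put $|v|_n=(v'\mathcal I_nv)^{1/2}$ and $\epsilon_n=\lambda_{\min}(\mathcal I_n)^{-1/2}$, so that $|v|\le\epsilon_n|v|_n$. The maps $\bar V_j=\Sigma_0^{-1/2}V_j$ are uniformly bounded, because $c_j^0\bar V_j\bar V_j'\le I$. Define
$$F(v,\theta)=\sum_jv_j\bar V_jT_j(\theta)\bar V_j',\qquad\tilde M(v,\theta)=M(v)+F(v,\theta).$$
Then
$$\|M(v)\|+\|F(v,\theta)\|_F\le C|v|,\qquad\|F(v,\theta)-F(v,\theta')\|_F\le C|v|\,|\theta-\theta'|.\tag{4.6}$$
With $v=c-c^0$, the whitened covariance is
$$G:=\Sigma_0^{-1/2}\Sigma(c,\theta)\Sigma_0^{-1/2}=I+M(v)+F(c,\theta)=I+\tilde M(v,\theta)+F(c^0,\theta).$$
By (HS), $C^{-1}I\le G\le CI$ on $\mathcal C\times\Theta$.

*Step 1: the score.* Fix $u$ with $|u|_n=1$, and abbreviate $\tilde M=\tilde M(u,\theta)$. By (4.6),
$$\|\tilde M\|\le C\epsilon_n,\qquad\|\tilde M\|_F=\sqrt2+O(\epsilon_n).$$
Set $X=G^{-1}\tilde MG^{-1}$ and $\Lambda=D\log_{\Sigma(c,\theta)}[\Sigma_0^{1/2}\tilde M\Sigma_0^{1/2}]$. Since $\operatorname{tr}\Lambda=\operatorname{tr}(XG)$,
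$$u'\nabla_c\,l^R(c,\theta)=\operatorname{tr}\{X(G-I)\}-Q(X)+W(\Lambda).\tag{4.7}$$
At $(c^0,\theta^0)$ we have $X=M(u)$ and $\Lambda=\Phi(M(u))$. We claim that
$$\|X(c,\theta)-X(c',\theta')\|_F+\|\Lambda(c,\theta)-\Lambda(c',\theta')\|_F\le C(|c-c'|+\epsilon_n|\theta-\theta'|).\tag{4.8}$$

A change of $c$ moves $G$ by $O(|c-c'|)$ in operator norm, which we pair with $\|\tilde M\|_F\le C$. A change of $\theta$ moves $G$ by $O(|\theta-\theta'|)$ in Frobenius norm, which we pair with $\|\tilde M\|\le C\epsilon_n$. It also moves $\tilde M$ by $O(\epsilon_n|\theta-\theta'|)$ in Frobenius norm. This proves the bound for $X$.

For $\Lambda$, use the same pairings in (4.2), along the segment joining the two covariance matrices, and use (4.1) for the change in $\tilde M$. On that segment $\Sigma$ is comparable to $\Sigma_0$, so whitening by either matrix gives equivalent norms. This proves (4.8).

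*Step 2: localization.* Let $\zeta_n$ be the supremum of $|Q(X)|+|W(\Lambda)|$ over $c$, $\theta$ and $|u|_n=1$. Apply (F3) with $t=(c,\epsilon_n\theta)$ for $u=u_1,\dots,u_p$. By linearity in $u$, all moments of $\zeta_n$ are bounded.

For $v\ne0$ and $u=v/|v|_n$, and for $n$ large,
$$\operatorname{tr}\{X(G-I)\}=|v|_n\,\|G^{-1/2}\tilde MG^{-1/2}\|_F^2+\operatorname{tr}\{XF(c^0,\theta)\}\ge|v|_n/C-C .$$
Take $v=\hat v=\hat c-c^0$. In case (a) the left side of (4.7) is at most zero, because $-u$ is a feasible direction at $\hat c$. Thus $|\hat v|_n\le C(1+\zeta_n)$. In case (b) the left side is $o_p(1)$. In both cases $|\hat v|_n=O_p(1)$. Hence $\hat c$ is interior with probability tending to one, and (a) implies (b).

*Step 3: expansion.* Fix $R$, and consider $|v|_n\le R$ and all $\theta\in\Theta$. The corresponding set of points $t$ has diameter $O(\epsilon_n)$. By (4.8) and (F3), uniformly on this set,
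$$-Q(X)+W(\Lambda)=-Q(M(u))+W(\Phi(M(u)))+O_p(\epsilon_n).$$
Since $\|G-I\|_F=O(1)$ there, (4.8) also gives
$$\operatorname{tr}\{X(G-I)\}=2u'\mathcal I_nv+\operatorname{tr}\{M(u)F(c,\theta)\}+O(\epsilon_n).$$
The set $\{T_j(\theta):\theta\in\Theta\}$ is compact in Hilbert–Schmidt norm. So for each $\delta>0$ there is an $m$ such that every $T_j(\theta)$ is within $\delta$ of an operator of rank at most $m$. Bounding the finite-rank part in trace norm, we get
$$|\operatorname{tr}\{M(u)F(c,\theta)\}|\le C(\epsilon_n\sqrt m+\delta).$$
This term therefore tends to zero uniformly.

Taking $u=u_j$ in (4.7) at $(\hat c,\hat\theta)$ now yields $\mathcal I_n^{1/2}\hat v=\Delta_n-\Xi_n+o_p(1)$. We have $\operatorname{cov}\Delta_n=I_p$ and $\|M(u_j)\|\to0$, so (F2) gives the limit law. The statements on $\Omega_n$ follow from the properties of $\Phi$ listed after (4.1). Convergence of moments in case (a) follows from the bound by $C(1+\zeta_n)$. For the exact likelihood, delete $W$ throughout.

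*The converse.* Along a subsequence there are unit vectors $v_n$ with $\|M(v_n)\|_F$ bounded. For small $\delta$, the Kullback–Leibler divergence between the laws at $c^0$ and $c^0+\delta v_n$ is at most $C\delta^2$. For a small fixed $\delta$, their total variation distance thus stays below $1/2$, while the parameters stay $\delta$ apart. ∎

### 4.4 Proofs of Corollaries 3.1 and 3.2

*Condition (HS) for a Matérn field.* We make the classical equivalence argument quantitative (Ibragimov and Rozanov (1978), Zhang (2004)). Let $f_\theta(\omega)=(\theta^2+|\omega|^2)^{-\nu-d/2}$ and $f=f_{\theta^0}$, and let the sites lie in a bounded set $S$. Take the closed real span in $L^2(f)$ of the functions $e^{i\omega\cdot s}$, $s\in S$. Let $V$ take inner products with the exponentials of the sites. Let $T(\theta)$ be the compression to this space of multiplication by $g_\theta=f_\theta/f-1$. Then $K(\theta)=V\{I+T(\theta)\}V'$, the function $1+g_\theta$ is bounded away from zero, and
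$$|g_\theta(\omega)-g_{\theta'}(\omega)|\le C|\theta-\theta'|(1+|\omega|^2)^{-1}.$$

Choose a Schwartz function $\chi$ whose Fourier transform equals 1 on $S$. Every finite combination $\eta$ of the exponentials satisfies $\eta=\eta*\chi$. By the Cauchy–Schwarz inequality and the bound $f(\omega)/f(\xi)\le C(1+|\omega-\xi|^2)^{\nu+d/2}$,
$$|\eta(\omega)|^2f(\omega)\le C\|\eta\|_{L^2(f)}^2 .$$
An orthonormal basis $(\eta_k)$ made of such combinations therefore satisfies $\sum_k|\eta_k|^2f\le C$. Hence
$$\|T(\theta)-T(\theta')\|_{HS}^2\le\sum_k\int(g_\theta-g_{\theta'})^2|\eta_k|^2f\le C|\theta-\theta'|^2\int(1+|\omega|^2)^{-2}d\omega,$$
and the integral is finite for $d\le3$. White noise satisfies (HS) with $T=0$. Sums of fields satisfy it by taking direct sums.

*Divergence of the information.* For an $m\times n$ matrix $H$ of rank $m$, the matrix $(H\Sigma_0H')^{-1/2}H\Sigma_0^{1/2}$ has orthonormal rows. Therefore
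$$\|M(v)\|_F\ge\Big\|(H\Sigma_0H')^{-1/2}\Big(\sum_kv_kHK_kH'\Big)(H\Sigma_0H')^{-1/2}\Big\|_F,\tag{4.9}$$
where $K_k=K_k(\theta^0)$.

Fix $m$ and a field $j$. In the open set, choose distinct points $x_0,\dots,x_m$ that differ only in block $j$. Around them choose balls that shrink so slowly that each contains a diverging number of sites. Let row $i$ of $H$ give the average of the observations near $x_i$ minus the average near $x_0$.

Then $HH'\to0$. By continuity of the kernels, $HK_kH'\to0$ for every other field $k$, while $HK_jH'$ tends to a nonsingular matrix. So the right side of (4.9) tends to $\sqrt m\,|v_j|/c_j^0$, uniformly on $|v|=1$. For an unknown noise variance the same conclusion follows from $m$ differences of disjoint pairs of observations in a shrinking ball. As $m$ is arbitrary, $\lambda_{\min}(\mathcal I_n)\to\infty$.

Constraining the $c_j$ to be equal restricts $v$ to a subspace, so the information still diverges. In that case, and when $J=1$, $\Sigma_0$ is a combination of $I$ and one kernel matrix, and both commute with it. This proves Corollary 3.1. ∎

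*Proof of Corollary 3.2.* Corollary 3.1 applies. Let $\rho=e^{-\theta^0/n}$, $b^0=c^0/\theta^0$ and $\Gamma=(\rho^{|i-k|})_{0\le i,k\le n}$. Then
$$(1-\rho^2)\Gamma^{-1}=\rho L_0+(1-\rho)^2I+\rho(1-\rho)(e_0e_0'+e_ne_n'),$$
where $L_0$ is tridiagonal, with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-1$. The matrix $U$ diagonalizes $L_0$, with eigenvalues $\gamma_k=2-2\cos\{\pi k/(n+1)\}$.

We have $M(1)=A/c^0$, where $A=\{I+(b^0\Gamma)^{-1}\}^{-1}$, and $\Phi(A)=A$. Deleting the rank-two term from $\Gamma^{-1}$ gives a matrix $\tilde A$ that is diagonal in the basis $U$. The difference $A-\tilde A$ has rank at most 2 and norm at most 1. So the off-diagonal part of $U'AU$ has squared Frobenius norm at most 2.

Finally, a Riemann sum gives
$$\|\tilde A\|_F^2=\sum_{k=0}^n\Big(1+\frac{\rho\gamma_k+(1-\rho)^2}{b^0(1-\rho^2)}\Big)^{-2}\sim\int_0^\infty\Big(1+\frac{\pi^2x^2}{2c^0n}\Big)^{-2}dx=\frac{\sqrt{2c^0n}}4 .$$
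Thus $\mathcal I_n\sim n^{1/2}/\{4\sqrt2(c^0)^{3/2}\}$ and $\Omega_n=O(n^{-1/2})$. ∎

### 4.5 Proof of Theorem 3.3

In the notation of Section 4.3, the derivative of the probe term of $l^D$ in direction $u$ is $\sum_kw_k'\Lambda_kw_k$, where
$$\Lambda_k=\delta_ns_kP_{s_k}YP_{s_k},\qquad Y=(\partial_u\Sigma)_\Sigma,\qquad\|Y\|_F\le C .$$
In an eigenbasis of $\Sigma$, the matrix $\sum_k\Lambda_k$ is obtained by multiplying the entries of $Y$ by a truncated trapezoidal sum for
$$\int_{-\infty}^\infty\frac{dx}{4\cosh\frac{x-a}2\cosh\frac{x-a'}2}=\varphi(a-a').$$
Here $a$ and $a'$ are logarithms of eigenvalues, so $|a|,|a'|\le\gamma\log n$.

On the strip $|\operatorname{Im}x|\le\pi/2$ the integrand is analytic, and its modulus is at most twice its value at $\operatorname{Re}x$. The infinite trapezoidal sum therefore has error at most $4/(e^{\pi^2/\delta_n}-1)$ (Trefethen and Weideman (2014), Theorem 5.1). The omitted tails are $O(n^{-2})$. Hence $\|\sum_k\Lambda_k-\Lambda\|_F\le Cn^{-2}$ uniformly. With a common probe, (4.7) changes by $O_p(1/n)$ uniformly, and Section 4.3 applies.

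With independent probes, the mean of $\sum_kw_k'\Lambda_kw_k$ is $\operatorname{tr}\Lambda+O(n^{-3/2})$. Its centred part is a quadratic form in the stacked probe, with block-diagonal matrix $\bigoplus_k\Lambda_k$. We have $\delta_ns_k\|P_{s_k}\|^2\le\delta_n/4$ and $\sum_k\delta_ns_kP_{s_k}^2\le CI$. So for any matrices $Y_2$ and $Y_{1k}$,
$$\sum_k\|\delta_ns_kP_{s_k}Y_{1k}Y_2P_{s_k}\|_F^2\le C\delta_n\max_k\|Y_{1k}\|^2\,\|Y_2\|_F^2 .$$
Take $Y_{1k}=I$ for the first derivative, and $Y_{1k}=H_\Sigma\Sigma(\Sigma+s_kI)^{-1}$ for the second. This gives the Frobenius bounds derived from (4.1) and stated in (4.2), with an extra factor $C\delta_n^{1/2}$.

Thus the Frobenius norm of $\bigoplus_k\Lambda_k$ and its Lipschitz constant in (4.8) are $O(\delta_n^{1/2})$. By (F3), the centred part is uniformly $o_p(1)$. Section 4.3 then applies with $W$ deleted. ∎

### 4.6 Proof of Theorem 3.4

We use rotational invariance, as in the trace estimation bounds of Wimmer, Wu and Zhang (2014). Let $K$ be uniformly distributed among the projections of rank $m$. This can only lower the maximal risk. Since $f(K)x$ is a known combination of $x$ and $Kx$, the estimator learns at most $y,Ky,Kx_1,\dots,Kx_{n_R}$.

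The variables $X_0=|Ky|^2\sim(1+c)\chi^2_m$ and $\bar X_0=|y-Ky|^2\sim\chi^2_{n-m}$ are independent. Given them, the directions of $Ky$ and $y-Ky$ form a uniform orthonormal pair. Given that pair too, $K$ is a uniform projection of rank $m-1$ on its orthogonal complement.

Inductively, we may take $x_r$ to be a unit vector orthogonal to the invariant subspace of dimension $2r$ already revealed. Then, independently of the past,
$$X_r=|Kx_r|^2\sim\mathrm{Beta}\big(\tfrac{m-r}2,\tfrac{n-m-r}2\big).$$
The direction of $Kx_r-X_rx_r$ is uniform among the directions orthogonal to that subspace and to $x_r$. On the new complement $K$ is again uniform. So everything the estimator sees can be simulated from $(X_0,\bar X_0,X_1,\dots,X_{n_R})$ without knowledge of $(c,m)$.

Fix an interior value $\bar c$. Put $m=m_n+t\sqrt{2m_n}$ and $1+c=(1+\bar c)(1+h\sqrt{2/m_n})$, rounding $m$ to an integer. For fixed $(h,t)$, the independent variables
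$$\frac{X_0/(1+\bar c)-m_n}{\sqrt{2m_n}},\qquad\frac{nX_r-m_n}{\sqrt{2m_n}},\qquad\frac{\bar X_0-n+m_n}{\sqrt{2n}}$$
converge in law to $N(h+t,1)$, $N(t,1)$ and $N(0,1)$ respectively, because $m_n/n\to0$. Their densities are log-concave, so the convergence holds in total variation.

Since $\mathcal I_n=m/\{2(1+c)^2\}$, the loss is $\{1+o(1)\}(\hat h-h)^2$, where $\hat h$ corresponds to $\hat c$. In the limit experiment we observe $h+t$ once and $t$ a further $n_R$ times, with independent standard normal errors. The minimax quadratic risk for $h$ there is $1+1/n_R$. It is approached by Bayes risks for finitely supported priors and truncated losses (van der Vaart (1998), Chapter 8), and such risks converge under total variation convergence. This proves the bound.

For attainment, apply Theorem 3.2 along arbitrary sequences $(c,K)$. Here $\Omega_n=1$, and second moments converge. ∎

## 5. Discussion

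Differentiating the randomized logarithm is not the same as randomizing the usual score. Take independent copies of a two-dimensional vector with covariance $I+c_1aa'+c_2bb'$, where $a=(\ell,0)'$, $b=(\ell,1)'$ and $c^0=(1,1)$. As $\ell\to\infty$, the information per copy tends to the nonsingular matrix $\frac1{18}\left(\begin{smallmatrix}4&1\\1&4\end{smallmatrix}\right)$. But the variance of $w'\Sigma^{-1}bb'w$ is asymptotic to $\ell^2/9$ for a Gaussian probe. The usual randomized score thus has a covariance inflation of order $\ell^2/n_R$. Theorem 3.2 gives at most $1+1/n_R$ for (1.2), even if $\ell$ grows with $n$.

All our results assume a correctly specified zero-mean Gaussian model and exact linear solves. Unknown smoothness, and an unknown Matérn range in dimension four or more, fall outside Theorem 3.2. For them Theorem 3.1 gives a local minimizer wherever (LAN) holds. We have not verified (G) in these models, so we make no claim about their global minimizers.

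Theorem 3.3 counts linear solves. A Krylov method can share work between shifts when the probe is common, so the two versions need not take the same time. Finally, Theorem 3.4 is a worst-case statement. As Corollary 3.2 shows, knowledge of approximate eigenvectors can remove the loss with a single probe.
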